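# Cost-Preserving Sketches for Robust Constrained Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection-cost preserving sketch reduces the dimension of a data matrix while preserving the least squares cost of every rank-$k$ coefficient matrix. We extend this guarantee to every monotone loss of polynomial growth, convex or not. For losses of at most quadratic growth, including L21, Huber, Cauchy and Tukey, $k+k/\varepsilon$ data-dependent dimensions suffice. This is optimal for the class up to the additive $k$, and a deterministic reweighting algorithm comes arbitrarily close to it. For growth exponent $p>2$, the optimal dimension is $\Theta_p(k/\varepsilon^{p/2})$. We also prove that a Gaussian map to $O(pk\log(2/\varepsilon)/\varepsilon^2)$ dimensions preserves all costs, which for fixed $p$ is optimal among oblivious linear maps up to the logarithm.

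## 1 Background

Many learning methods approximate data $X\in\mathbb R^{d\times n}$ by a product $WH$, where $W\in\mathbb R^{d\times k}$ is free and the model constrains $H\in\mathbb R^{k\times n}$. One-hot columns give clustering, non-negative columns give semi-NMF, and sparse columns give dictionary learning. Columns computed by a network give multi-output regression with a linear last layer. When $d$ is large, one would like to reduce it once, before choosing the model.

For squared loss this is well understood. Building on [3], Cohen, Elder, Musco, Musco and Persu [2] showed that $\lceil k/\varepsilon\rceil$ principal components, or $O(k/\varepsilon^2)$ random directions, preserve the cost of *every* $H$ within $1+\varepsilon$. Their proofs use the Pythagorean structure of the Frobenius norm. We ask whether such bounds hold for robust losses, and show that they do. Section 2 gives the problem and the algorithm, Section 3 the upper bounds, and Section 4 the lower bounds.

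The closest earlier results concern power losses $t^p$. Makarychev, Makarychev and Razenshteyn [4] proved that random maps preserve all costs of center-based clustering. Charikar and Waingarten [6], improving on [5], showed that $\tilde O(pk^2/\varepsilon^3)$ random directions preserve the *optimal value* of the unconstrained problem. They note that they obtain no for-all guarantee, and that the one in [2] depends on $p=2$.

Among data-dependent methods, the representative subspace of Sohler and Woodruff [7] preserves all L21 costs with $O(k/\varepsilon^2)$ dimensions, but their construction takes exponential time. Feng, Kacham and Woodruff [8] achieve polynomial time with $\tilde O(k^3/\varepsilon^6)$ dimensions. Spanning coresets [9] are only required to span one near-optimal solution, and strong coresets [10] reduce the number of points.

Our starting point is the L21 semi-NMF method of Rhodes and Jiang [1], which builds on [11]. They replace the robust loss by a quadratic proxy with diagonal weights $D$ set by the residuals. Since $W$ is unconstrained, the regularized proxy has the explicit minimizer
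$$W=XDH^T(\alpha I+HDH^T)^{-1}.\tag{1}$$
We use reweighting to transfer solutions between spaces. In our first theorem, a single set of self-consistent weights certifies a subspace for all $H$. In the second, a fixed point of (1) carries any solution across a random map.

We borrow several other ideas. Our spectral update resembles the REAPER iteration [12], and our weights are relatives of Lewis weights [13] and root ridge leverage scores [14]. Lemma 5 is modeled on the robust Kirszbraun theorem of [4]. Its proof uses leverage capping as in [15] and volume sampling as in [16].

## 2 Cost-Preserving Sketches

**Definition.** Let $p\ge2$. A *$p$-loss* is a continuous nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies
$$\varphi(\lambda t)\le\lambda^p\varphi(t)\qquad(\lambda\ge1).\tag{2}$$

The 2-losses include $t^q$ for $0<q\le2$, the Huber, Cauchy and Tukey losses, and $\min(t^2,1)$. Each column $x_j$ of $X$ may have its own $p$-loss $\varphi_j$. With $\|\cdot\|$ the Euclidean norm, put
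$$\mathcal L_X(W,H)=\sum_{j=1}^n\varphi_j(\|x_j-Wh_j\|),\qquad \operatorname{cost}_X(H)=\inf_W\mathcal L_X(W,H).$$
Let $\mathrm{OPT}=\min_{W,H}\mathcal L_X(W,H)$. The minimum is attained because the set of $k$-dimensional subspaces is compact. Throughout, $0<\varepsilon<1$.

We consider two kinds of sketch. An *oblivious* sketch is $\Pi X$, with $\Pi$ drawn independently of $X$. A *subspace* sketch chooses a subspace $V$ and stores $P_Vx_j$ and $\operatorname{dist}(x_j,V)$ for each $j$. These determine
$$\operatorname{cost}^V_X(H)=\inf_{\operatorname{range}W\subseteq V}\mathcal L_X(W,H)\ \ge\ \operatorname{cost}_X(H).$$
We call $V$ *$\varepsilon$-cost-preserving* if $\operatorname{cost}^V_X(H)\le(1+\varepsilon)\operatorname{cost}_X(H)$ for all $H$. For squared loss, this is the one-sided guarantee of [2].

To construct $V$, let $\rho=\max_j\|x_j\|$, and fix a regularization parameter $\alpha>0$ and a floor $\tau\in(0,\rho]$. Define
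$$w_j(t)=\frac{\varphi_j(\max(t,\tau))}{\max(t,\tau)^2},\qquad \zeta=\sum_j\varphi_j(\tau),\qquad t_j(R)=\|R^{1/2}x_j\|.$$
For $D=\operatorname{diag}(D_j)\succeq0$, let $R(D)$ be obtained from $C=XDX^T$ by replacing each eigenvalue $\lambda$ with $\alpha/\max(\alpha,\lambda)$. Call $D$ *$\gamma$-balanced* if
$$\frac1{1+\gamma}\le\frac{D_j}{w_j(t_j(R(D)))}\le1+\gamma\quad\text{for all }j.$$

> **Algorithm: Reweighted Spectral Sketch** (for 2-losses)
>
> Given $\alpha>0$ and $\gamma\in(0,1]$, choose $\tau$ with $\zeta\le\gamma\alpha$ and set $R=I$. Repeat until $D$ is $\gamma$-balanced:
>
> (1) $D_j\leftarrow w_j(t_j(R))$ for all $j$
>
> (2) $R\leftarrow R(D)$
>
> Return $T=I-R$ and $V=\operatorname{range}T$.

For L21 loss, the weights are reciprocal residual norms, as in [1], apart from the floor.

## 3 Proof of Cost Preservation

### 3.1 Subspace sketches

We first bound the effect of replacing $W$ by $TW$, for arbitrary weights.

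**Lemma 1.** Let $R=R(D)$, $T=I-R$ and $t_j=t_j(R)$. Then $\alpha\operatorname{rank}T\le\sum_jD_jt_j^2$. Moreover, for every $W$ there are $q_j\in[0,t_j^2]$ with $\sum_jD_jq_j\le k\alpha$ such that, for all $j$ and all $h\in\mathbb R^k$,
$$\max\{t_j^2,\ \|x_j-TWh\|^2\}\le\|x_j-Wh\|^2+q_j.$$

**Proof.** The matrix $R^{1/2}CR^{1/2}$ has eigenvalues $\min(\lambda,\alpha)$ and trace $\sum_jD_jt_j^2$. The rank of $T$ is the number of $\lambda>\alpha$. This proves the first claim.

Let $P$ be the orthogonal projector onto the range of $R^{1/2}W$, and put $q_j=\|PR^{1/2}x_j\|^2$. Then $\sum_jD_jq_j=\operatorname{tr}(PR^{1/2}CR^{1/2})\le k\alpha$.

Write $y=Wh$ and $e=x_j-y$. Since $R^{1/2}y$ lies in the range of $P$,
$$\|e\|^2\ge e^TRe=\|R^{1/2}x_j-R^{1/2}y\|^2\ge t_j^2-q_j.$$
Using $R^2\preceq R$, we also get
$$\|x_j-Ty\|^2=\|e+Ry\|^2\le\|e\|^2+2e^TRy+y^TRy=\|e\|^2+t_j^2-e^TRe\le\|e\|^2+q_j.\qquad\square$$

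Given $(W,H)$, we write $a_j=\|x_j-Wh_j\|$ and $s_j=(a_j^2+q_j)^{1/2}$. Lemma 1 says that
$$t_j\le s_j,\qquad \mathcal L_X(TW,H)\le\sum_j\varphi_j(s_j).\tag{3}$$
By (2) and Bernoulli's inequality, every $p$-loss satisfies
$$\varphi(s)-\varphi(a)\le\Big(1-\frac{a^p}{s^p}\Big)\varphi(s)\le\frac p2\,(s^2-a^2)\frac{\varphi(s)}{s^2}\qquad(0\le a\le s,\ s>0).\tag{4}$$

**Lemma 2.** Suppose $p=2$ and $D$ is $\gamma$-balanced, with $\gamma\ge0$. Put $\Delta=(1+\gamma)k\alpha+\zeta$. Then $\mathcal L_X(TW,H)\le\mathcal L_X(W,H)+\Delta$ for all $W,H$, and
$$\frac{\alpha\operatorname{rank}T}{1+\gamma}\le\sum_j\varphi_j(t_j)\le\mathrm{OPT}+\Delta.$$

**Proof.** If $s_j\le\tau$, then $\varphi_j(s_j)\le\varphi_j(\tau)$. Otherwise $s_j\ge\max(t_j,\tau)$. As $\varphi_j(t)/t^2$ is nonincreasing, (4) then gives
$$\varphi_j(s_j)-\varphi_j(a_j)\le q_jw_j(t_j)\le(1+\gamma)D_jq_j.$$
Hence $\sum_j\varphi_j(s_j)\le\mathcal L_X(W,H)+\Delta$, and (3) proves the first claim. Taking $(W,H)$ optimal gives $\sum_j\varphi_j(t_j)\le\mathrm{OPT}+\Delta$. Finally, $t^2w_j(t)\le\varphi_j(t)$ by (2), so $D_jt_j^2\le(1+\gamma)\varphi_j(t_j)$. The rank bound now follows from Lemma 1. $\square$

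Lemma 2 accepts any balanced weights, which is why nonconvex losses cause no difficulty. It remains to find such weights.

**Lemma 3.** For every $p$, $\alpha$ and $\tau$, there are $0$-balanced weights. For $p=2$, the algorithm stops after $O(\Lambda^2+d\Lambda/\gamma^2)$ iterations, where $\Lambda=1+2\log(\rho/\tau)$.

**Proof.** Let $G_j(s)=\int_0^sw_j(\sqrt u)\,du$. On $\{0\prec R\preceq I\}$, define a potential and its proxy by
$$\Phi(R)=\sum_jG_j(x_j^TRx_j)-\alpha\log\det R\ \ge0,\qquad \mathcal A_D(R)=\operatorname{tr}(CR)-\alpha\log\det R.$$
Put $R_+=R(D)$ and $B=\alpha R_+^{-1}-C$. Then $B\succeq0$ and $BR_+=B$. If $\kappa_1,\dots,\kappa_d$ are the eigenvalues of $R_+^{-1}R$, direct expansion gives
$$\mathcal A_D(R)-\mathcal A_D(R_+)=\operatorname{tr}(B(I-R))+\alpha\sum_i(\kappa_i-1-\log\kappa_i).\tag{5}$$
Both terms are nonnegative, and the second vanishes only at $R=R_+$. So $R_+$ is the unique minimizer of $\mathcal A_D$.

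The potential tends to infinity as $R$ becomes singular, so it has a minimizer $R_*$. With $D_j=w_j(t_j(R_*))$, the convex function $\mathcal A_D$ has the same gradient as $\Phi$ at $R_*$. Therefore $R_*$ minimizes $\mathcal A_D$, which means that $R_*=R(D)$ and $D$ is $0$-balanced.

Now let $p=2$, and consider an iteration from $R$ to $R_+$. Each $G_j$ is concave, so $\Phi$ decreases by at least the quantity in (5). We bound this decrease in two ways.

First, $w_j(t)$ is nonincreasing and $t^2w_j(t)$ is nondecreasing. If all $\kappa_i$ lie in $[(1+\gamma)^{-1},1+\gamma]$, then $D$ is therefore $\gamma$-balanced. Outside this interval, $\kappa-1-\log\kappa\ge\gamma^2/8$. So every iteration but the last decreases $\Phi$ by at least $\alpha\gamma^2/8$.

Second, $\|C\|\le\zeta\rho^2/\tau^2\le\alpha e^\Lambda$, so every iterate has $-\log\det R\le d\Lambda$. Monotonicity of $\varphi_j$ gives $G_j(s)\le\Lambda s\,w_j(\sqrt s)$ for $s\le\rho^2$. Thus $\Phi(R)\le\Lambda(\operatorname{tr}(CR)+\alpha d)$. Since $\log\kappa\le\kappa/2$ and $\alpha R_+^{-1}\succeq C$, the decrease is at least
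$$\tfrac12\operatorname{tr}(CR)-\alpha d\ \ge\ \frac{\Phi(R)}{2\Lambda}-\frac{3\alpha d}2.$$
This is at least $\Phi(R)/(4\Lambda)$ while $\Phi(R)\ge6\alpha d\Lambda$.

As $\Phi(I)\le\alpha e^\Lambda$, the second bound brings $\Phi$ below $6\alpha d\Lambda$ in $O(\Lambda^2)$ iterations. The first bound then allows $O(d\Lambda/\gamma^2)$ more. $\square$

**Theorem 1.** For every $X$ and all $p$-losses $\varphi_j$, there is a symmetric matrix $0\preceq T\preceq I$ such that
$$\mathcal L_X(TW,H)\le(1+\varepsilon)\,\mathcal L_X(W,H)\qquad\text{for all }W,H.$$
In particular, $\operatorname{range}T$ is $\varepsilon$-cost-preserving. It can be chosen as follows.

(a) If $p=2$, then $\operatorname{rank}T\le k+k/\varepsilon$.

(b) If $p=2$ and $\gamma\in(0,1]$, the algorithm, with a bisection over $\alpha$, finds such a $T$ of rank at most $r=\lceil(1+2\gamma)^3(k+k/\varepsilon)\rceil$. It does not need to know $\mathrm{OPT}$.

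(c) If $p>2$, then $\operatorname{rank}T\le k(2p/\varepsilon)^{p/2}+pk/2+1$.

**Proof.** If $\operatorname{rank}X$ is at most the stated bound, project onto the column space of $X$. Otherwise $\mathrm{OPT}>0$.

(a) Take $\alpha=\varepsilon\,\mathrm{OPT}/k$ and $0$-balanced weights. Lemma 2 gives additive error $\varepsilon\,\mathrm{OPT}+\zeta$ and rank at most $k+k/\varepsilon+\zeta/\alpha$. Let $\tau\to0$, so that $\zeta\to0$, and take a limit point of the matrices $T$. The loss is continuous and rank is lower semicontinuous, so this limit has the required properties.

(b) For $\alpha=\sum_j\varphi_j(\rho)/\gamma$ and $\tau=\rho$, the output is $T=0$. For every $\alpha$ we have $C\succeq\sum_j\varphi_j(\rho)x_jx_j^T/\rho^2$. So the output has rank greater than $r$ once $\alpha$ is below the $(r+1)$-st largest eigenvalue of this last matrix, which is positive.

Bisection on $\log\alpha$ therefore finds $\alpha'<\alpha\le(1+\gamma)\alpha'$ with output rank greater than $r$ at $\alpha'$ and at most $r$ at $\alpha$. This needs no monotonicity in $\alpha$. Lemma 2 at $\alpha'$ gives
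$$r<(1+\gamma)^2\,\mathrm{OPT}/\alpha+(1+\gamma)(1+2\gamma)k.$$
By the choice of $r$, the error at $\alpha$ is $\Delta\le(1+2\gamma)k\alpha\le\varepsilon\,\mathrm{OPT}$.

(c) Put $\sigma=\varepsilon/(2p)$ and $\alpha=\sigma^{p/2}\,\mathrm{OPT}/k$. Choose $\tau$ with $\zeta\le\alpha$, and take $0$-balanced weights. Each index falls into one of three cases.

- If $s_j\le\tau$, then $\varphi_j(s_j)\le\varphi_j(\tau)$.
- If $s_j>\tau$ and $q_j\le\sigma s_j^2$, then (4) gives $\varphi_j(s_j)-\varphi_j(a_j)\le\frac\varepsilon4\varphi_j(s_j)$.
- Otherwise $\max(t_j,\tau)^2\le s_j^2\le t_j^2/\sigma$. Then (2) gives $\varphi_j(s_j)/s_j^2\le\sigma^{1-p/2}D_j$, and (4) gives $\varphi_j(s_j)-\varphi_j(a_j)\le\frac p2\sigma^{1-p/2}D_jq_j$.

Summing over $j$,
$$\Big(1-\frac\varepsilon4\Big)\sum_j\varphi_j(s_j)\le\mathcal L_X(W,H)+\frac p2\sigma^{1-p/2}k\alpha+\zeta\le\Big(1+\frac\varepsilon2\Big)\mathcal L_X(W,H).$$
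With (3), this gives the factor $1+\varepsilon$.

For the rank, take $(W,H)$ optimal. If $t_j\le\tau$, then $D_jt_j^2\le\varphi_j(\tau)$. Otherwise $D_jt_j^2=\varphi_j(t_j)\le\varphi_j(a_j)+\frac p2D_jq_j$. This follows from monotonicity if $t_j\le a_j$, and from (4) and $t_j^2-a_j^2\le q_j$ if not. Lemma 1 now gives $\alpha\operatorname{rank}T\le\mathrm{OPT}+pk\alpha/2+\alpha$. $\square$

Since $(TW)^T(TW)\preceq W^TW$, the theorem also covers ridge and nuclear norm penalties on $W$, and upper bounds on the norms of its columns. It applies in particular to the regularized objective of [1].

For L21 loss, the same algorithm attains in polynomial time the dimension of [7] for their stronger guarantee, in which $W$ is not restricted to $V$.

**Corollary 1.** Let $\varphi_j(t)=t$. Theorem 1(b), with $\gamma=1$ and accuracy $\varepsilon^2$, returns $V$ of dimension $O(k/\varepsilon^2)$ such that, for all $W,H$,
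$$\sum_j|a_j-\hat a_j|\le3\varepsilon\,\mathrm{OPT},\qquad\text{where }\hat a_j^2=\|P_Vx_j-Wh_j\|^2+\operatorname{dist}(x_j,V)^2.$$

**Proof.** If $V$ is the column space of $X$, the error is zero. Otherwise $3k\alpha\le\varepsilon^2\,\mathrm{OPT}$.

Let $z_j$ be the projection of $x_j$ onto the range of $P_{V^\perp}W$. Since $C\preceq\alpha I$ on $V^\perp$, we have $\sum_jD_j\|z_j\|^2\le k\alpha$. Also $|a_j^2-\hat a_j^2|=2|\langle z_j,P_{V^\perp}Wh_j\rangle|\le2\|z_j\|\hat a_j$, so $|a_j-\hat a_j|\le2\|z_j\|$. By Lemma 2,
$$\sum_j1/D_j\le2\sum_j(t_j+\tau)\le2(\mathrm{OPT}+4k\alpha)\le5\,\mathrm{OPT}.$$
Cauchy–Schwarz bounds the total error by $2\sqrt{5k\alpha\,\mathrm{OPT}}\le3\varepsilon\,\mathrm{OPT}$. $\square$

### 3.2 Oblivious sketches

Let $\Pi\in\mathbb R^{m\times d}$ have independent $N(0,1/m)$ entries. The difficulty now is that $H$, and hence the weights, may depend on $\Pi$.

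Fix a subspace $F$ of dimension at most $k$, a probability vector $\mu$ on $[n]$, and $\varepsilon_0,\eta\in(0,1/10]$. Put $u_j=k\mu_j/\eta$, $\theta=\varepsilon_0/(2k+2)$ and $c=(1+\varepsilon_0)^{3/2}$.

A set $J\subseteq[n]$ with $|J|\le k+1$ is *good* if
$$(1+\varepsilon_0)^{-1}\|v\|\le\|\Pi v\|\le(1+\varepsilon_0)\|v\|\qquad\text{for all }v\in F+\operatorname{span}\{x_j:j\in J\},$$
and *bad* otherwise. On a fixed $\ell$-dimensional subspace, all singular values of $\Pi$ lie within $(\sqrt\ell+t)/\sqrt m$ of $1$ with probability at least $1-2e^{-t^2/2}$ [18]. Thus $m=O((k+\log(1/\beta))/\varepsilon_0^2)$ makes each $J$ bad with probability at most $\beta$.

Call an index $j$ *regular* if
$$\sum_{|J|\le k,\ J\cup\{j\}\text{ bad}}\ \prod_{i\in J}u_i\le\theta.\tag{6}$$
The left side has expectation at most $\beta\sum_{a\le k}(k/\eta)^a/a!\le\beta(e/\eta)^k$. Let $\mathcal E$ be the event that the irregular indices have $\mu$-mass at most $\eta$. Two applications of Markov's inequality give
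$$\Pr(\mathcal E)\ge1-\frac{\beta(e/\eta)^k}{\theta\eta}.\tag{7}$$
On $\mathcal E$ some index is regular. Supersets of bad sets are bad, so (6) then also holds with "$J$ bad" in place of "$J\cup\{j\}$ bad".

Consider a finite family of triples $(y_i,g_i,D_i)\in\mathbb R^d\times\mathbb R^k\times[0,\infty)$ with $M=\sum_iD_ig_ig_i^T$ invertible. Its *leverages* $\ell_i=D_ig_i^TM^{-1}g_i$ sum to $k$. Call the family *admissible* if each index is one of two types:

- a *data index*, meaning a regular $j\in[n]$ with $y_j=x_j$ and $\ell_j\le u_j$;
- a *free index*, with $y_i\in F$.

Write $Q(Y)=\min_W\sum_iD_i\|y_i-Wg_i\|^2$, and define $Q(\Pi Y)$ in the same way from the vectors $\Pi y_i$.

**Lemma 4.** On $\mathcal E$, every admissible family satisfies $c^{-2}Q(Y)\le Q(\Pi Y)\le c^2Q(Y)$.

**Proof.** The matrix $U$ with rows $\sqrt{D_i}\,g_i^TM^{-1/2}$ has orthonormal columns. So $\pi(S)=\det(U_S)^2$ is a probability distribution on $k$-sets of indices. By the inclusion formula for determinantal measures [17] and Hadamard's inequality,
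$$\pi\{S:S\supseteq J\}=\det\big((UU^T)_{J,J}\big)\le\prod_{i\in J}\ell_i.\tag{8}$$

For a set $K=\{i_0<\dots<i_k\}$, put
$$v_K=\sum_{a=0}^k(-1)^a\det(U_{K\setminus i_a})\sqrt{D_{i_a}}\;y_{i_a}.$$
Fix one coordinate, and let $z$ list that coordinate of the vectors $\sqrt{D_i}\,y_i$. The same coordinate of $v_K$ is the minor of $[z\ \,U]$ on the rows $K$. By Cauchy–Binet, the squares of these minors sum to $\|z\|^2-\|U^Tz\|^2$. Summing over coordinates, for $Y$ and likewise for $\Pi Y$,
$$Q(Y)=\sum_K\|v_K\|^2,\qquad Q(\Pi Y)=\sum_K\|\Pi v_K\|^2.\tag{9}$$

The minors do not change when $y_i$ is replaced by its optimal residual $r_i=y_i-Wg_i$. Hence
$$\|v_K\|^2\le(k+1)\sum_{i\in K}\pi(K\setminus i)\,D_i\|r_i\|^2.$$
Call $K$ bad if its set of data indices is bad. Fix $i$, and group the bad sets $K\ni i$ according to the data indices $J$ of $K\setminus i$. By (8), admissibility, and (6) or its variant for free $i$,
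$$\sum_{K\ni i,\ K\text{ bad}}\pi(K\setminus i)\le\theta.$$
So bad sets contribute at most a fraction $(k+1)\theta=\varepsilon_0/2$ of the first sum in (9). The same argument, with the optimal residuals of $\Pi Y$, applies to the second sum.

For every other $K$, the corresponding terms in (9) agree within a factor $(1+\varepsilon_0)^2$. Since $(1-\varepsilon_0/2)^{-1}\le1+\varepsilon_0$, the lemma follows. $\square$

Next we use the update (1) to turn this statement about weighted sums into one about individual residuals.

**Lemma 5.** On $\mathcal E$, for every $H$ and every $\widetilde W\in\mathbb R^{m\times k}$, there are $W\in\mathbb R^{d\times k}$ and $Z\subseteq[n]$ with $\mu(Z)\le2\eta$ such that
$$\|x_j-Wh_j\|\le c\,\|\Pi x_j-\widetilde Wh_j\|\qquad(j\notin Z),\tag{10}$$
$$\|f-Wh\|\le c\,\|\Pi f-\widetilde Wh\|\qquad(f\in F,\ h\in\mathbb R^k).\tag{11}$$
Likewise, for every $H$ and $W$ there are $\widetilde W$ and $Z$ for which these hold with the two norms interchanged.

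**Proof.** Take the pairs $(y_j,g_j)=(x_j,h_j)$ for regular $j$, together with finitely many free pairs from $F\times\mathbb R^k$. Fix $\omega>0$ and $b>c^2\|\widetilde W\|_F^2/\omega$. For weights $D_i\in[0,b]$, define as in (1)
$$M(D)=I+\sum_iD_ig_ig_i^T,\qquad W(D)=\Big(\sum_iD_iy_ig_i^T\Big)M(D)^{-1}.$$
The violation of pair $i$ is
$$\nu_i(D)=\|y_i-W(D)g_i\|^2-c^2\|\Pi y_i-\widetilde Wg_i\|^2-\omega.$$
For a data index with $g_i\ne0$, let $b_i(D)=\min\{b,\ u_i/(g_i^TM(D)^{-1}g_i)\}$. For all other indices, let $b_i(D)=b$. The map
$$D_i\longmapsto\min\big\{b_i(D),\ \max\{0,\ D_i+\nu_i(D)\}\big\}$$
is continuous from the cube of weights to itself, so Brouwer's theorem gives a fixed point $D$. At this point,
$$D_i\le b_i(D),\qquad D_i>0\Rightarrow\nu_i\ge0,\qquad \nu_i>0\Rightarrow D_i=b_i(D).\tag{12}$$

Add $k$ free triples with $y_i=0$, weight one, and $g_i$ the standard basis vectors. They account for the term $I$ in $M(D)$. By the first part of (12), the enlarged family is admissible, and $W(D)$ is its least squares solution. Apply Lemma 4, and bound $Q(\Pi Y)$ by its value at $\widetilde W$. This gives
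$$\sum_iD_i(\nu_i+\omega)+\|W(D)\|_F^2\le c^2\|\widetilde W\|_F^2.$$
By the second part of (12), every $D_i<b$ and $\|W(D)\|_F\le c\|\widetilde W\|_F$. By the third, every pair with $\nu_i>0$ is a data pair with $\ell_i=u_i$. The leverages sum to $k$, so these pairs have $\mu$-mass at most $\eta$. Let $Z$ consist of them and the irregular indices.

Now let $\omega\to0$ while the free pairs increase to a countable dense subset of $F\times\mathbb R^k$. Along a subsequence, $Z$ is constant and the bounded matrices $W(D)$ converge. The limit satisfies (10) and (11).

For the other direction, interchange $y_i$ and $\Pi y_i$ and use the other inequality of Lemma 4. $\square$

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Fix $X$, $p$-losses $\varphi_j$ and $\delta\in(0,1)$, and let
$$m\ge C_0\,\frac{pk\log(2/\varepsilon)+\log(1/\delta)}{\varepsilon^2}.$$
With probability at least $1-\delta$, simultaneously for all $H\in\mathbb R^{k\times n}$,
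$$(1+\varepsilon)^{-p}\operatorname{cost}_X(H)\le\operatorname{cost}_{\Pi X}(H)\le(1+\varepsilon)^p\operatorname{cost}_X(H).$$
More precisely, for every $(\widetilde W,H)$ there is a $W$ with
$$\mathcal L_X(W,H)\le(1+\varepsilon)^p\mathcal L_{\Pi X}(\widetilde W,H),\qquad W^TW\preceq(1+\varepsilon)^2\,\widetilde W^T\widetilde W,$$
and the same holds with the two spaces interchanged.

**Proof.** Let $F$ be an optimal subspace, and write $x_j=f_j+e_j$ with $f_j\in F$ and $e_j\perp F$. Take
$$\mu_j=\varphi_j(\|e_j\|)/\mathrm{OPT},\qquad \varepsilon_0=\varepsilon/10,\qquad \eta=\tfrac13(\varepsilon_0/2)^p.$$
If $\mathrm{OPT}=0$, then all $e_j=0$ and any $\mu$ will do. The assumed $m$ allows
$$\beta=\min\big\{(\delta\eta/2)^2,\ \tfrac12\delta\theta\eta(\eta/e)^k\big\},$$
so $\Pr(\mathcal E)\ge1-\delta/2$ by (7).

We next control the exceptional columns. Let $\xi_j=\max\{1,\|\Pi e_j\|/\|e_j\|\}$, with $\xi_j=1$ if $e_j=0$. For a unit vector $v$ and $m\ge p$, the chi-squared moment formula gives $\mathbb E\|\Pi v\|^{2p}\le3^p$. Also $\Pr(\xi_j>2)\le\beta$. By Cauchy–Schwarz, $\mathbb E[\xi_j^p\mathbf 1_{\xi_j>2}]\le2^p\sqrt\beta$.

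So, with probability at least $1-\delta/2$, we have $\sum_j\mu_j\xi_j^p\mathbf 1_{\xi_j>2}\le2^p\eta$. Assume this event and $\mathcal E$. Every $Z$ with $\mu(Z)\le2\eta$ then satisfies
$$\sum_{j\in Z}\varphi_j(\xi_j\|e_j\|)\le\mathrm{OPT}\sum_{j\in Z}\mu_j\xi_j^p\le3\cdot2^p\eta\,\mathrm{OPT}=\varepsilon_0^p\,\mathrm{OPT}.\tag{13}$$

For a nonnegative vector $a$, let $\mathcal N(a)=(\sum_j\varphi_j(a_j))^{1/p}$. By (2), $\varphi_j^{1/p}(t)/t$ is nonincreasing, so $\varphi_j^{1/p}$ is subadditive. By Minkowski's inequality, so is $\mathcal N$. Also $\mathcal N$ is monotone, and $\mathcal N(\lambda a)\le\lambda\mathcal N(a)$ for $\lambda\ge1$.

Given $(\widetilde W,H)$, take $W$ and $Z$ from Lemma 5. Let $a$ and $\tilde a$ be the vectors of residual norms in the original and the sketched space. For $j\notin Z$, (10) gives $a_j\le c\tilde a_j$. For $j\in Z$, (11) gives
$$a_j\le\|e_j\|+c\,\|\Pi f_j-\widetilde Wh_j\|\le c\,(\tilde a_j+2\xi_j\|e_j\|).$$
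By (13), $\mathcal N(a)\le c\,(\mathcal N(\tilde a)+2\varepsilon_0\mathrm{OPT}^{1/p})$. Since $\mathrm{OPT}^{1/p}\le\mathcal N(a)$,
$$\mathcal N(a)\le\frac{c}{1-2c\varepsilon_0}\,\mathcal N(\tilde a)\le(1+\varepsilon)\,\mathcal N(\tilde a).$$
Starting instead from $(W,H)$, the same steps give $\mathcal N(\tilde a)\le c(1+2\varepsilon_0)\mathcal N(a)\le(1+\varepsilon)\mathcal N(a)$. In both directions, the inequality between Gram matrices is (11) with $f=0$. $\square$

## 4 Lower Bounds

We now test both theorems against worst-case data.

**Theorem 3.** Let $\varepsilon\le1/10$.

(a) For some $X$ and some 2-loss, every $\varepsilon$-cost-preserving subspace has dimension at least $k/\varepsilon$.

(b) For $k\ge2$ and each loss $t^q$ with $q>0$, there is an $X$ for which every $\varepsilon$-cost-preserving subspace has dimension $\Omega_q(k/\varepsilon^{\max(1,q/2)})$.

(c) Fix the loss $t^q$ with $q\ge1$, and let $\delta<1/3$ and $d>k$. Suppose a random linear map to $\mathbb R^m$ preserves, for each fixed $X$, all values $\operatorname{cost}_X(H)^{1/q}$ within a factor $1+\varepsilon$ with probability at least $1-\delta$. Then $m=\Omega(\min\{d,(k+\log(1/\delta))/\varepsilon^2\})$.

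**Proof.** Let $b_0,b_1,\dots$ be orthonormal. We repeatedly use $\sum_i\|P_Vb_i\|^2\le\dim V$.

(a) Let $r=\lceil k/\varepsilon\rceil-1$, let $X$ have columns $b_1,\dots,b_{r+k}$, and take $\varphi(t)=\min\{(r+1)t^2,1\}$. Suppose $\dim V\le r$. Among any $r+1$ columns, one has squared distance at least $1/(r+1)$ from $V$. Hence at least $k$ columns do. Let the rows of $H$ be the indicators of $k$ such columns. Then $\operatorname{cost}_X(H)=r$, whereas $\operatorname{cost}_X^V(H)=r+k>(1+\varepsilon)r$.

(b) If $\dim V\le N/4$, at least $N/2$ of $b_1,\dots,b_N$ have squared distance at least $1/2$ from $V$. Call these *far*.

For $q\le2$, take the columns $b_1,\dots,b_N$ with $N=\lfloor k/(5\varepsilon)\rfloor\ge2k$. Let the rows of $H$ indicate $k$ far columns. The cost is $N-k$, and restricting to $V$ adds at least $k/2>\varepsilon N$.

For $q>2$, put $k'=k-1$, $N=\lfloor k'(5\varepsilon)^{-q/2}\rfloor\ge2k'$ and $L=(N/k')^{1/q}$. Take the $2N$ columns $b_i\pm Lb_0$, and let $K$ be a set of $k'$ far indices. One row of $H$ has entries $\pm1$ on the pair $b_i\pm Lb_0$ for $i\notin K$, and zeros elsewhere. The other rows indicate the pairs with $i\in K$.

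Choosing the columns of $W$ to be $Lb_0$ and the $b_i$ with $i\in K$ gives loss $2(N-k')+2k'L^q\le4N$. Now restrict $W$ to $V$. Each pair outside $K$ still costs at least $2$, by convexity. Each pair in $K$ costs at least $2(L^2+\frac12)^{q/2}\ge2L^q+L^{q-2}$, by the parallelogram law and convexity. The total increase is at least $N/L^2\ge5\varepsilon N>4\varepsilon N$.

In both cases, a cost-preserving subspace must have $\dim V>N/4$.

(c) Let the columns of $X$ be a basis of any $(k+1)$-dimensional subspace. For $z\ne0$, choose $H$ with kernel spanned by $z$. The residual matrices $X-WH$ are exactly the matrices $E$ with $Ez=Xz$. With $q'$ conjugate to $q$, Hölder's inequality and its equality case give
$$\operatorname{cost}_X(H)^{1/q}=\|Xz\|/\|z\|_{q'},\qquad \operatorname{cost}_{\Pi X}(H)^{1/q}=\|\Pi Xz\|/\|z\|_{q'}.$$
So $\Pi$ preserves all norms in any fixed $(k+1)$-dimensional subspace within $1\pm\varepsilon$, with probability at least $1-\delta$. Nelson and Nguyễn [19] proved that every such distribution needs the stated number of rows. $\square$

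## 5 Discussion

Projection-cost preservation does not depend on least squares. Theorems 1 and 3 determine the dimension of subspace sketches up to an additive $k$ for the class of 2-losses, and up to a factor depending only on $p$ for $p>2$ and $k\ge2$. Theorem 2 shows that a Gaussian sketch, drawn without seeing the data or the constraints on $H$, works for any fixed losses of polynomial growth. Any approximation algorithm for a model of this form can therefore run on the sketch, after which $W$ is refitted to the returned $H$.

Two gaps remain. For fixed $p$, Theorem 2 exceeds our lower bound by a factor $\log(2/\varepsilon)$, and we do not know its optimal dependence on $p$. For $p>2$, Theorem 1(c) is in general an existence result, although for the loss $t^p$ the potential $\Phi$ is convex.
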